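\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csys}{C_{\mathrm{sys}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of No-Regret Prediction\\ in Marginally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghai, Lee, Singh, Zhang and Zhang proved that online least squares predicts a
marginally stable linear dynamical system under bounded adversarial noise with
regret $\tilde O(T^{(2r+1)/(2r+2)})$, where $r$ bounds the size of the Jordan
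blocks. We give a short, self-contained proof of their theorem. A classical
identity bounds the regret in terms of the largest leverage of a regressor, and
one determinant comparison for a discounted Gram matrix bounds that leverage.
The resulting bound has explicit constants, no logarithmic factors, and a
smaller power of the dimension. The same two steps give $O(\ln T)$ regret under
martingale noise.
\end{abstract}

\section{Introduction}

We revisit the task of forecasting, one step at a time, the state of the linear
dynamical system (LDS)
\begin{equation}\label{e:lds}
x_t=Ax_{t-1}+Bu_{t-1}+\xi_t,\qquad 1\le t\le T.
\end{equation}
The learner sees the states $x_t$ and inputs $u_t$ but does not know $A$ or $B$,
and an adversary picks the bounded perturbations $\xi_t$. If $A$ has spectral
radius $1$ and a Jordan block of size $r$, the state can be of order $T^r$.
Regret bounds that scale with the size of the data then say nothing.

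Ghai, Lee, Singh, Zhang and Zhang \cite{GLSZZ} showed that online least squares
(OLS) has sublinear regret all the same. Their proof writes each state as an
$\ell_1$-small combination of earlier ones, by counting how often the volume of
a convex hull doubles. It repeats this for $A^p$ over many primes $p$, and uses
an estimate for products of primes to conclude that the trajectory is
\emph{anomaly-free}. A further argument, one eigendirection at a time, turns this
property into a bound on each prediction error, which is inserted into the
standard OLS regret bound.

In this work, we prove the same theorem for the same algorithm without these
steps. We need to know only one thing about the trajectory: each regressor has
small \emph{leverage} relative to its predecessors. To show this, we observe that
a discounted Gram matrix can be advanced in two ways, by adding the newest state
or by applying the dynamics to all the old ones. The first multiplies the
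determinant by one plus a leverage, while the second can barely increase it.
The argument works at each time separately. It uses no bound on the states or on
individual prediction errors.

\paragraph{Paper structure.}
Section~\ref{s:setting} fixes notation, and Section~\ref{s:related} discusses
earlier work and the origin of our tools. The theorems are in
Section~\ref{s:results}, and Section~\ref{s:outline} explains the ideas behind
them. Appendices~\ref{a:ols} and~\ref{a:main} are the complete proof of the main
theorem. Appendix~\ref{a:stoch} treats stochastic noise.

\section{Problem setting and algorithm}\label{s:setting}

\subsection{Online least squares for an LDS}

Let $x_t\in\R^d$ and $u_t\in\R^m$, and put $n=d+m$. Stack the state and input
into the regressor $z_t=(x_t;u_t)\in\R^n$. With $\Theta_\star=(A,B)$,
equation~\eqref{e:lds} becomes $x_{t+1}=\Theta_\star z_t+\xi_{t+1}$.

\begin{algorithm}[H]
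\caption{Online least squares with regularizer $\mu>0$}\label{alg:ols}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Let $\Theta_t\in\R^{d\times n}$ minimize
$\Phi_t(\Theta)=\mu\norm{\Theta}_F^2+\sum_{s=0}^{t-1}\norm{\Theta z_s-x_{s+1}}^2$.
\State Predict $\Theta_tz_t$ and pay $\norm{e_t}^2$, where $e_t=\Theta_tz_t-x_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{regret} is the loss in excess of that of the true system:
\[
R_T(A,B)=\sum_{t=0}^{T-1}\bigl(\norm{e_t}^2-\norm{\xi_{t+1}}^2\bigr).
\]

\subsection{Leverage}

The \emph{leverage} at time $t$ is
\[
\ell_t=z_t^\top\Sigma_t^{-1}z_t,\qquad\text{where}\quad
\Sigma_t=\mu I+\sum_{s=0}^{t-1}z_sz_s^\top .
\]
Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, ${}^*$ is the
conjugate transpose, and $\preceq$ is the semidefinite order. On positive
definite matrices, the determinant is increasing in this order and the inverse
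is decreasing. We also use the identities
\[
\det(\nu I+XY)=\det(\nu I+YX),\qquad
\det(V+yy^*)=(1+y^*V^{-1}y)\det V,
\]
valid for square matrices $X,Y$ and for $V\succ0$.

\section{Related work}\label{s:related}

\paragraph{Adversarial noise.}
The theorem we reprove is \cite[Theorem~4.2]{GLSZZ}, and the idea of using volume
to control the trajectory also comes from that paper. Besides the argument
described above, it offers two other routes to anomaly-freeness, both written for
diagonalizable $A$ and $B=0$. One uses the Cayley--Hamilton theorem and loses a
factor exponential in $d$. The other uses a pigeonhole construction of a multiple
of the characteristic polynomial with small coefficients. Both still need the
reduction from anomaly-freeness to regret. We know of no later proof of the
theorem. Pai and Zheng \cite{PZ} obtain polylogarithmic regret with a modified
algorithm that uses hints, which they construct when the model is known or the
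spectrum is real. Ran-Milo, Assos and Hazan \cite{RAH} allow any spectrum but
assume bounded outputs.

\paragraph{Leverage in stochastic systems.}
The closest precedent we know for our key lemma is due to Lai and Wei \cite{LW}.
They show that leverages tend to zero almost surely in a non-explosive
autoregression with nondegenerate martingale noise, and they too relate
consecutive Gram matrices through the dynamics. Sums of leverages are central to
the regret bounds for Kalman filtering in \cite{TP,RJR}. Our estimate is
deterministic, holds at every time, and needs no excitation.

\paragraph{Online regression and standard tools.}
Lemma~\ref{l:identity} is known. It is implicit in \cite{AW} and explicit in
\cite{ZV,ZK}, and \cite{ZK} deduces from it a multiplicative loss bound for
bounded regressors. We include its short proof. Determinants of discounted Gram
matrices are used in \cite{RVC} to bound sums of leverages of bounded vectors,
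for an algorithm that forgets old data. Here the discount appears only in the
analysis. The rescaling of Jordan blocks is a textbook device
\cite[Lemma~5.6.10]{HJ}, and the supermartingale in Appendix~\ref{a:stoch} is a
weighted form of a standard one for the squared loss (see, e.g., \cite{RVR}).

\section{Our results}\label{s:results}

The hypotheses are those of \cite[Assumption~4.1]{GLSZZ}.

\begin{asm}\label{asm}
For positive constants $C_0,C_u,C_\xi,C_A,C_B,R$, the system \eqref{e:lds} obeys:
\begin{itemize}
\item $\norm{x_0}\le C_0$, and $\norm{u_t}\le C_u$ and $\norm{\xi_t}\le C_\xi$ for all $t$.
\item $\norm{(A,B)}_F\le R$ and $\norm{B}\le C_B$.
\item $A=SJS^{-1}$ with $\norm{S}\norm{S^{-1}}\le C_A$, where $J$ is a complex
Jordan matrix with blocks of size at most $r$ and eigenvalues of modulus at most $1$.
\end{itemize}
Put $\Csys=\max\{C_0,C_u,C_\xi,C_A,C_B\}$ and
$C=C_A\bigl(C_0+C_\xi+(1+C_B)C_u\bigr)$.
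\end{asm}

The definition of $\Csys$ in \cite{GLSZZ} leaves out $C_u$, although the bounds
in their proof depend on it. This dependence is unavoidable: the first prediction
is $0$, so the noiseless system $x_t=u_{t-1}$ can already force regret $C_u^2$.

\subsection{Adversarial noise}

\begin{thm}[Main theorem]\label{t:main}
Under Assumption~\ref{asm}, let $\tau=T^{\frac1{2r+2}}$ and run
Algorithm~\ref{alg:ols} with $\mu=T^{\frac{2r+1}{2r+2}}$. Then
\begin{equation}\label{e:main}
R_T(A,B)\le R^2\tau^{2r+1}
+8n(1+C^2)\max\{\tau,4n\}^{2r}\,(R^2+C_\xi^2\tau).
\end{equation}
In particular, with $M=8n(1+C^2)(R^2+C_\xi^2)$,
\begin{equation}\label{e:twoterms}
R_T(A,B)\le (R^2+M)\,T^{\frac{2r+1}{2r+2}}+M(4n)^{2r}\,T^{\frac1{2r+2}}.
\end{equation}
When $\Csys=O(1)$ and $R=O(d+m)$, for all $T\ge(4n)^{2r+2}$ we have
\begin{equation}\label{e:asymp}
R_T(A,B)=O\bigl((d+m)^2\,T^{\frac{2r+1}{2r+2}}\bigr).
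\end{equation}
\end{thm}

\begin{rem*}
This contains every assertion of \cite[Theorem~4.2]{GLSZZ}. The first coefficient
in \eqref{e:twoterms} is polynomial in $\Csys$, $R$ and $d+m$. The second is
polynomial in $\Csys$, $R$ and $(d+m)^r$, since $(4n)^{2r}\le(n^r)^6$ for
$n\ge2$, while for $n=1$ the only block has size $r=1$. In \eqref{e:asymp}, the
factor $(d+m)^2$ replaces their $(d+m)^4d^2r^2\ln^3T$. Taking $r=1$ gives their
Corollary~4.3 on diagonalizable systems.
\end{rem*}

\subsection{Stochastic noise}

The same lemmas also recover \cite[Theorem~4.4]{GLSZZ}, with a single logarithm
in place of $(\ln T)^{O(r)}$. As in their proof, the relevant dimension is $d+m$.

\begin{thm}[Logarithmic regret for martingale noise]\label{t:stoch}
In addition to Assumption~\ref{asm}, let $x_t$ and $u_t$ be adapted to a
filtration $(\cF_t)$ with $\E[\xi_{t+1}\mid\cF_t]=0$. Run
Algorithm~\ref{alg:ols} with $\mu=1$. For each $\delta\in(0,1)$, with probability
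at least $1-\delta$,
\[
R_T(A,B)\le\bigl(3+2C^2(4n)^{2r+1}\bigr)
\Bigl(R^2+C_\xi^2\,n\ln(1+4C^2T^{2r+1})+2C_\xi^2\ln\tfrac1\delta\Bigr).
\]
\end{thm}

\section{Outline of the main proof}\label{s:outline}

In this outline only, we treat $C$, $C_\xi$ and $R$ as constants.

\subsection{From leverage to regret}

The optimal value of the least-squares objective rises by exactly
$\norm{e_t}^2/(1+\ell_t)$ at step $t$. Its final value is at most the objective
at the true system. So if every leverage is at most $L\le1$, the regret is
$O(\mu+LT)$.

\subsection{Bounding the leverage}

Suppose first that there are no inputs and that $\norm A\le1+\eps$. Let
\[
G=\sum_{j=1}^{t}(1+\eps)^{-j}x_{t-j}x_{t-j}^\top .
\]
Up to a factor $1+\eps$, adding $x_tx_t^\top$ to $G$ is the same as advancing
every state in the sum by one step. The dynamics therefore give
\[
G+x_tx_t^\top\preceq(1+\eps)^2AGA^\top+O(\eps^{-2})I.
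\]
The discount is what makes the last term independent of $t$. If $\mu$ is of order
$\eps^{-3}$, that term is only an $O(\eps)$ fraction of $\mu I$. Since $A$ hardly
expands volumes, adding $x_tx_t^\top$ multiplies $\det(\mu I+G)$ by at most
$(1+\eps)^{O(n)}$. Thus $\ell_t=O(n\eps)$ for $\eps\le1/n$.

In general, a change of basis achieves $\norm A\le1+\eps$ and magnifies the noise
by $O(\eps^{1-r})$. We then need $\mu$ of order $\eps^{-(2r+1)}$, and the regret
is $O(\eps^{-(2r+1)}+n\eps T)$. The choice $\eps=T^{-1/(2r+2)}$ gives the rate.

\section{Conclusion}

The no-regret property of OLS in marginally stable systems follows from one
identity and one determinant inequality. We have treated fully observed systems
only, and have not revisited the Kalman filtering result of \cite{GLSZZ}. Nor do
we settle their question of whether the exponent $\frac{2r+1}{2r+2}$ is optimal.

\appendix

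\section{Small leverage implies small OLS regret}\label{a:ols}

\begin{lem}[Ridge regression identity \cite{AW,ZV,ZK}]\label{l:identity}
Algorithm~\ref{alg:ols} satisfies
\begin{equation}\label{e:identity}
\sum_{t=0}^{T-1}\frac{\norm{e_t}^2}{1+\ell_t}=\min\Phi_T
\le\mu R^2+\sum_{t=1}^{T}\norm{\xi_t}^2 .
\end{equation}
Consequently, if $\ell_t\le L$ for all $t<T$, then
\begin{equation}\label{e:regret}
R_T(A,B)\le\mu R^2+L\,(\mu R^2+TC_\xi^2).
\end{equation}
\end{lem}

\begin{proof}
Expanding the quadratic $\Phi_t$ about its minimizer gives
\[
\Phi_{t+1}(\Theta_t+H)=\min\Phi_t+\Tr(H\Sigma_tH^\top)+\norm{e_t+Hz_t}^2 .
\]
This is convex in $H$, and its gradient $2H\Sigma_t+2(e_t+Hz_t)z_t^\top$ vanishes
at $H=-e_tz_t^\top\Sigma_t^{-1}/(1+\ell_t)$. Substituting,
\[
\min\Phi_{t+1}-\min\Phi_t
=\frac{\ell_t\norm{e_t}^2}{(1+\ell_t)^2}+\frac{\norm{e_t}^2}{(1+\ell_t)^2}
=\frac{\norm{e_t}^2}{1+\ell_t}.
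\]
Summing over $t$ proves \eqref{e:identity}, since $\min\Phi_0=0$ and
$\min\Phi_T\le\Phi_T(\Theta_\star)$. For \eqref{e:regret}, multiply
\eqref{e:identity} by $1+L$ and subtract $\sum_t\norm{\xi_t}^2$.
\end{proof}

\section{Proof of Theorem~\ref{t:main} (adversarial noise)}\label{a:main}

\subsection{A new state adds little volume}

\begin{lem}[Key lemma]\label{l:key}
Let $\eps,\nu>0$ and $\gamma=1+\eps$, and let $K\in\C^{n\times n}$ have
$\norm K\le\gamma$. Let $(y_s)_{s\le t}$ be vectors in $\C^n$ with $y_s=0$ for
$s<0$ and $\norm{y_s-Ky_{s-1}}^2\le\nu\eps^3$ for all $s\le t$. Then
\[
y_t^*\Bigl(\nu I+\sum_{s<t}y_sy_s^*\Bigr)^{-1}y_t\le\gamma^{4n}-1 .
\]
\end{lem}

\begin{proof}
For any vectors $a,b$ we have
$(a+b)(a+b)^*\preceq\gamma(aa^*+\eps^{-1}bb^*)$, the difference being
$\eps^{-1}(\eps a-b)(\eps a-b)^*$. Taking $a=Ky_{s-1}$ and $b=y_s-a$ gives
\[
y_sy_s^*\preceq\gamma\bigl(Ky_{s-1}y_{s-1}^*K^*+\nu\eps^2I\bigr)
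\qquad(s\le t).
\]
Let $G=\sum_{j\ge1}\gamma^{-j}y_{t-j}y_{t-j}^*$. Since
$\sum_{j\ge1}\gamma^{-j}=1/\eps$,
\[
G+y_ty_t^*=\gamma\sum_{j\ge1}\gamma^{-j}y_{t-j+1}y_{t-j+1}^*
\preceq\gamma^2\bigl(KGK^*+\nu\eps I\bigr).
\]
Add $\nu I$ to both sides and take determinants. Using
$1+\gamma^2\eps\le\gamma^4$ and then $K^*K\preceq\gamma^2I$,
\begin{align*}
\det(\nu I+G+y_ty_t^*)
&\le\gamma^{4n}\det\bigl(\nu I+\gamma^{-2}KGK^*\bigr)\\
&=\gamma^{4n}\det\bigl(\nu I+\gamma^{-2}G^{1/2}K^*KG^{1/2}\bigr)
\le\gamma^{4n}\det(\nu I+G).
\end{align*}
That is, $1+y_t^*(\nu I+G)^{-1}y_t\le\gamma^{4n}$. The claim follows because
$G\preceq\sum_{s<t}y_sy_s^*$.
\end{proof}

\subsection{Rescaling the Jordan blocks}

We count the inputs and the initial state as noise. Put
$\bar A=\diag(A,0)\in\R^{n\times n}$ and $z_s=0$ for $s<0$. The vector
$z_s-\bar Az_{s-1}$ equals $(x_0;u_0)$ for $s=0$ and $(Bu_{s-1}+\xi_s;u_s)$ for
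$1\le s<T$. Its norm is therefore at most $C/C_A$.

Fix $\eps\in(0,1]$, and scale $S$ so that $\norm S=1$. Let $D$ be the diagonal
matrix with entries $1,\eps,\dots,\eps^{q-1}$ along each Jordan block of size $q$.
Define
\[
P=\diag(SD,I_m),\qquad K=P^{-1}\bar AP=\diag(D^{-1}JD,0),\qquad y_s=P^{-1}z_s .
\]
The matrix $K$ is the sum of a diagonal matrix with entries of modulus at most
$1$ and a superdiagonal matrix with entries in $\{0,\eps\}$. Also
$\norm{P^{-1}}\le C_A\eps^{1-r}$, as $C_A\ge1$. Hence
\begin{equation}\label{e:coords}
\norm P\le1,\qquad \norm K\le1+\eps,\qquad
\norm{y_s-Ky_{s-1}}\le C\eps^{1-r}\quad(s<T).
\end{equation}

\begin{lem}[Leverage bound]\label{l:lev}
For every $\mu>0$, every real $k\ge4n$ and every $0\le t<T$,
\[
\ell_t\le8n\Bigl(\frac1k+\frac{C^2k^{2r}}{\mu}\Bigr).
\]
\end{lem}

\begin{proof}
Take $\eps=1/k$ and $\nu=\mu+C^2k^{2r+1}$. By \eqref{e:coords}, the hypotheses of
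Lemma~\ref{l:key} hold. Since $\nu\ge\mu$ and $PP^*\preceq I$,
\[
\frac\nu\mu\,\Sigma_t\succeq\nu I+\sum_{s<t}z_sz_s^\top
\succeq P\Bigl(\nu I+\sum_{s<t}y_sy_s^*\Bigr)P^* .
\]
Invert this inequality and evaluate at $z_t=Py_t$. Lemma~\ref{l:key} gives
\[
\ell_t\le\frac\nu\mu\Bigl(\bigl(1+\tfrac1k\bigr)^{4n}-1\Bigr)
\le\frac\nu\mu\cdot\frac{8n}k,
\]
where we used $\exp(x)-1\le2x$ for $x=4n/k\le1$. This is the stated bound.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have $\mu=\tau^{2r+1}$ and $T=\mu\tau$. Take $k=\max\{\tau,4n\}$. Then
$1/k\le k^{2r}/\mu$, so Lemma~\ref{l:lev} bounds every leverage by
$L=8n(1+C^2)k^{2r}/\mu$. Inserting this in \eqref{e:regret} gives \eqref{e:main}.

For \eqref{e:twoterms}, use $k^{2r}\le\tau^{2r}+(4n)^{2r}$ and
$R^2+C_\xi^2\tau\le(R^2+C_\xi^2)\tau$. Under the hypotheses of \eqref{e:asymp},
$k=\tau$ and $R^2+C_\xi^2\tau=O(n\tau)$, so both terms of \eqref{e:main} are
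$O(n^2\tau^{2r+1})$.
\end{proof}

\section{Proof of Theorem~\ref{t:stoch} (stochastic noise)}\label{a:stoch}

\begin{proof}
Lemma~\ref{l:lev} with $\mu=1$ and $k=4n$ gives
$\ell_t\le L:=2+2C^2(4n)^{2r+1}$. Put
\[
g_t=\norm{e_t}^2-\norm{\xi_{t+1}}^2,\qquad
c_t=\frac{1+L}{1+\ell_t}-1\in[0,L].
\]
With sums over $0\le t<T$,
\begin{equation}\label{e:split}
R_T(A,B)=(1+L)\sum_t\frac{g_t}{1+\ell_t}-\sum_tc_tg_t .
\end{equation}

\emph{The first sum.}
By \eqref{e:identity} and
$\frac{\ell_t}{1+\ell_t}\le\ln(1+\ell_t)=\ln\frac{\det\Sigma_{t+1}}{\det\Sigma_t}$,
\[
\sum_t\frac{g_t}{1+\ell_t}\le R^2+C_\xi^2\sum_t\frac{\ell_t}{1+\ell_t}
\le R^2+C_\xi^2\ln\det\Sigma_T .
\]
Applying \eqref{e:coords} with $\eps=1/T$ gives, for $t<T$,
\[
\norm{z_t}\le\norm{y_t}\le CT^{r-1}\sum_{j=0}^{T-1}(1+1/T)^j\le2CT^r .
\]
Hence $\ln\det\Sigma_T\le n\ln(1+4C^2T^{2r+1})$.

\emph{The second sum.}
Write $g_t=\norm{v_t}^2-2\langle v_t,\xi_{t+1}\rangle$, where
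$v_t=(\Theta_t-\Theta_\star)z_t$. Both $v_t$ and
$\lambda_t:=c_t/(2LC_\xi^2)\in[0,1/(2C_\xi^2)]$ are $\cF_t$-measurable.
Hoeffding's lemma states that $\E\exp(X)\le\exp(b^2/2)$ whenever $\E X=0$ and
$|X|\le b$. Applied conditionally, it yields
\[
\E[\exp(-\lambda_tg_t)\mid\cF_t]
\le\exp\bigl((2\lambda_t^2C_\xi^2-\lambda_t)\norm{v_t}^2\bigr)\le1 .
\]
Thus $\E\exp(-\sum_t\lambda_tg_t)\le1$. By Markov's inequality,
$-\sum_tc_tg_t\le2LC_\xi^2\ln(1/\delta)$ with probability at least $1-\delta$.
Substituting the two bounds into \eqref{e:split} proves the theorem.
\end{proof}

\end{document}
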